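# A Finer Cut: Tight Bounds for Tiered Interviewing with Diversity Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much interviewing does it take to hire a cohort that is both strong and diverse? Schumann, Lang, Foster and Dickerson (2019) bounded the cost of tiered interviewing for linear objectives, and left their submodular diversity objective without a guarantee. We prove a probably approximately correct (PAC) bound that covers both objectives and sharpens theirs in the linear case. For small tolerances, our hardness measure is also a lower bound on every instance. We then give a fixed-budget algorithm for arbitrary continuous objectives. It determines the worst-case cost of diverse hiring up to a constant factor, provided the groups are large enough relative to the first shortlist.

> *"Measure twice, cut once."* – carpenters' proverb

## 1 Introduction

A firm that values diversity cannot judge applicants one at a time. The worth of an additional hire depends on the strength of those already hired from the same group. Even an applicant who is certain to receive an offer may therefore deserve another interview, because the result can change who else is hired.

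Schumann et al. [2019] model tiered hiring as a multi-armed bandit problem. Their main theorem bounds the cost of their algorithm CACO when the objective is linear. They also simulate a square-root diversity objective, and they list the absence of theory for it as a limitation.

In this paper, we supply that theory. In the PAC setting (§3), we extend their theorem to a class of concave objectives, show that long shortlists make early stages cheaper, and prove lower bounds on each instance. In the fixed-budget setting (§4), we find the minimax cost. To hire $K$ people from $q\le K/2$ large groups of sizes $n_1,\dots,n_q$ under the diversity objective, the information required is

$$\Theta\left(\frac{\sigma^2K\,(K+\log(1/\delta))}{\epsilon^4}\Big(\sum_g n_g^{1/3}\Big)^3\right).$$

We then show by example that no algorithm can satisfy the original bound for that objective (§5).

## 2 A Formal Model of Tiered Interviewing with Diversity

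We introduce the model together with the earlier work on each of its parts.

**Bandits with variable costs.** The applicants form a set $A$ of $n$ arms with unknown utilities $u(a)\ge0$. We write $u(S)=\sum_{a\in S}u(a)$. There are $m$ stages, with shortlist sizes $n=K_0>K_1>\dots>K_m=K$.

In stage $i$, a policy pulls arms of $A_{i-1}$ any number of times and then keeps a subset $A_i$ of size $K_i$. Here $A_0=A$, and $A_m$ is hired. A stage-$i$ pull costs $j_i$ and has *information* $s_i\ge1$: it returns an independent $(\sigma/\sqrt{s_i})$-sub-Gaussian score with mean $u(a)$.

**Top-K and subsets.** Let $M^*$ maximize an objective $w(M)=w(u,M)$ over cohorts of size $K$. A policy is *$(\epsilon,\delta)$-PAC* if, on every instance, $w(A_m)\ge w(M^*)-\epsilon$ with probability at least $1-\delta$. Following Chen et al. [2014], the gap $\Delta_a$ is $w(M^*)$ minus the best value of a cohort that disagrees with $M^*$ about $a$.

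For linear $w$, Theorem 1 of Schumann et al. [2019] bounds the cost of CACO, with probability $1-\delta$, by

$$O\Big(\sigma^2\sum_i\frac{j_i}{s_i}H_i\log\frac{\sigma^2j_i^4H_i}{s_i\delta}\Big),\qquad H_i=\sum_{a\in A_{i-1}}\min\Big\{\frac1{\Delta_a^2},\frac{K_i^2}{\epsilon^2}\Big\}.\tag{1}$$

Their proof also carries an additive $O(j_iK_{i-1})$ per stage, and a factor $K_{i-1}$ inside the logarithm.

More is known for one stage and a linear objective. Zhou et al. [2014] find the minimax rate. J. Chen et al. [2017] and Chen, Li and Qiao [2017] refine the dependence on the instance. Aronow et al. [2026] and Yao et al. [2026] resolve the gap-entropy conjecture for $K=1$.

**Objectives.** Partition $A$ into groups $P_1,\dots,P_q$ of sizes $n_1\ge\dots\ge n_q$, and let

$$w(u,M)=\sum_g\phi_g\big(u(M\cap P_g)\big).$$

Each known function $\phi_g$ is continuous, vanishes at $0$, and has a positive derivative on $(0,\infty)$. For $p\in(0,1]$, we call $w$ *$p$-regular* if

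$$c^{p-1}\phi_g'(x)\le\phi_g'(cx)\le\phi_g'(x)\qquad\text{for all }g,\ x>0,\ c\ge1.\tag{2}$$

The main example is $w_p$, given by $\phi_g(x)=x^p$. The two objectives of Schumann et al. are $w_{\rm top}=w_1$ and $w_{\rm div}=w_{1/2}$. The latter is due to Lin and Bilmes [2011].

The nonlinear theory of Huang et al. [2018] requires separability across arms, which $w_{\rm div}$ lacks. The closest applicable result we know is the general sampling theorem of Chen, Gupta, Li, Qiao and Wang [2017], for exact identification with Gaussian arms in one stage. Against a lower bound $\Omega(\mathrm{Low}\cdot\log\delta^{-1})$, it uses $O(\mathrm{Low}\cdot(\log\delta^{-1}+n^3+n\log D^{-1}))$ expected pulls. Here $D$ is the distance to an instance with a different answer. For regular objectives, our high-probability bound has only a logarithmic overhead.

**Seats and slopes.** Rank each group by decreasing utility, fixing an order among ties. Let $x_{g,k}$ be the $k$-th utility in group $g$, and let $U_{g,k}=x_{g,1}+\dots+x_{g,k}$. Write $f_g(S,x)=\phi_g(S+x)-\phi_g(S)$. The *seat* $(g,k)$ has value

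$$\mu_{g,k}=f_g(U_{g,k-1},x_{g,k}).$$

This value is nonincreasing in $k$. We may therefore take $M^*$ to fill the $K$ most valuable seats, with ties broken toward smaller $k$. Call these seats *winning*, and let $k_g^*$ count those in group $g$. Let $\lambda$ be the smallest winning value and $\lambda'\le\lambda$ the largest losing value.

Let $\bar\lambda=\max\{\lambda,\epsilon/K\}$, and let $\bar k_g$ count the winning seats of group $g$ with value at least $\epsilon/K$. The *slope* of the group is

$$\beta_g=\phi_g'(V_g),\qquad V_g=\begin{cases}U_{g,\bar k_g}&\text{if }\bar k_g\ge1,\\ \phi_g^{-1}(\bar\lambda)&\text{if }\bar k_g=0.\end{cases}$$

Thus $\beta_g=1$ for $w_{\rm top}$, and $\beta_g^2=1/(4V_g)$ for $w_{\rm div}$.

## 3 Probably Approximately Correct Hiring of a Diverse Cohort

Our first algorithm is Successive Elimination of Applicants Together with Seats (SEATS). It applies the accept/reject method of Bubeck et al. [2013] and Chen et al. [2014] to seats as well as to arms. It continues to interview accepted applicants, but estimates only their *total* utility in each group. Up to rounding, they then cost no more than one undecided applicant. The advantage of estimating sums in linear problems was pointed out by Chen, Gupta, Li, Qiao and Wang [2017].

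For each group, SEATS keeps an accepted set $Y_g$, an undecided set $D_g$, and bounds $k_g^-\le k_g^+$ on the number of hires. Seats with $k_g^-<k\le k_g^+$ are *open*, and $K'=K-\sum_gk_g^-$ of them remain to be filled. To *refresh* group $g$ at level $\ell$ in stage $i$, it takes three steps.

- Bring the number of stage-$i$ pulls of each $a\in D_g$ up to $2^\ell$. Let $\hat u(a)$ be the positive part of their mean.
- Call a pull made after acceptance a *pool pull*. Bring the number of stage-$i$ pool pulls of each $a\in Y_g$ up to $t=\lceil2^\ell/|Y_g|\rceil$. Sum the means of the first $t$ such pulls over $Y_g$, and let $\hat y_g$ be the positive part of this sum. If $Y_g$ is empty, set $\hat y_g=0$.
- Set $\eta_g=\sigma\sqrt{2\log(8K_{i-1}^3(\ell+1)^2/\delta)/(s_i2^\ell)}$.

Let $\hat x_{g,k}$ be the $(k-|Y_g|)$-th largest estimate in $D_g$. Let $\hat U_{g,k}$ be $\hat y_g$ plus the sum of the $k-|Y_g|$ largest estimates in $D_g$. A group is *live* if $D_g\ne\emptyset$ and $k_g^+\ge1$. With $\kappa_g=\max\{k_g^-,1\}$, define for open seats and live groups

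$$\hat\mu_{g,k}=f_g\big(\hat U_{g,k-1}+(k-1)\eta_g,\ (\hat x_{g,k}-\eta_g)^+\big),\qquad W_g=\frac7p\,\eta_g\,\phi_g'\big(\hat U_{g,\kappa_g}+2\kappa_g\eta_g\big).$$

Let $W$ be the largest $W_g$, or $0$ if no group is live. These quantities are recomputed after every change. There are four decision rules.

- **Fill** an open seat $(g,k)$ if at most $K'$ open seats, itself included, have estimate at least $\hat\mu_{g,k}-W$. Set $k_g^-\gets k$.
- **Close** an open seat $(g,k)$ if at least $K'$ open seats have estimate above $\hat\mu_{g,k}+W$. Set $k_g^+\gets k-1$.
- **Accept** $a\in D_g$ if at most $k_g^--|Y_g|$ arms of $D_g$, itself included, have estimate at least $\hat u(a)-2\eta_g$. Move $a$ to $Y_g$ and add $\hat u(a)$ to $\hat y_g$.
- **Reject** $a\in D_g$ if at least $k_g^+-|Y_g|$ arms of $D_g$ have estimate above $\hat u(a)+2\eta_g$. Remove $a$ from $D_g$.

**Algorithm 1 (SEATS).**

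1. Set $Y_g=\emptyset$, $D_g=P_g$, $k_g^-=0$ and $k_g^+=n_g$ for all $g$. Set $i=1$.
2. Refresh every group at level $0$.
3. Apply the rules one at a time until none applies. We call the resulting state *settled*.
4. If at most $K_i$ arms are unrejected, pad them to form $A_i\subseteq A_{i-1}$. Return $A_i$ if $i=m$; otherwise increase $i$ and go to line 2.
5. If $W\le\epsilon/(2K)$, fill the $K'$ open seats with the largest estimates, breaking ties toward smaller $k$. This gives quotas $k_g$. Hire $Y_g$ and the $k_g-|Y_g|$ arms of $D_g$ with the largest estimates, making no further pulls in any stage.
6. Otherwise, refresh a live group with $W_g=W$ at its next level, and go to line 3.

Define the *shortlist gap* $\Lambda_i$ as the $(K_i-K+1)$-th smallest gap among the arms outside $M^*$. Constants with subscript $p$ depend only on $p$. All proofs are in Appendix B.

**Theorem 1.** *Let $w$ be $p$-regular, $\epsilon>0$ and $\delta\in(0,1)$. For $a\in P_g$, put*

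$$h_{a,i}=\sigma^2\beta_g^2\min\Big\{\frac1{\Delta_a^2},\frac1{\Lambda_i^2},\frac{K^2}{\epsilon^2}\Big\}.$$

*With probability at least $1-\delta$, SEATS hires a cohort of value at least $w(M^*)-\epsilon$ at cost*

$$O_p\Bigg(\sum_{i=1}^m\Big[j_iK_{i-1}+\frac{j_i}{s_i}\sum_{a\in A_{i-1}}h_{a,i}\log\frac{K_{i-1}\log(e+h_{a,i})}{\delta}\Big]\Bigg).$$

For $w_{\rm top}$, this improves (1) in three ways. Gaps below $\Lambda_i$ need not be resolved in stage $i$. The tolerance term has $K^2$ in place of $K_i^2$. The logarithm of the hardness becomes a double logarithm.

For nonlinear objectives the only change is the factor $\beta_g^2$, which the algorithm does not need to know. The next theorem shows that this factor is necessary.

**Theorem 2.** *Let $w$ be $p$-regular, let stage-$i$ scores be Gaussian with variance $\sigma^2/s_i$, and let $\delta\le1/8$. Fix an instance with $0<\epsilon<\min\{\lambda',\min_a\Delta_a\}$. Put $h_a=\sigma^2\beta_g^2/\Delta_a^2$ for $a\in P_g$, and sort these numbers as $h_{(1)}\ge\dots\ge h_{(n)}$.*

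*Suppose that on this instance an $(\epsilon,\delta)$-PAC policy buys total information at most $I_i$ in stages $1,\dots,i$, with probability at least $7/8$. Then*

$$I_i\ge c_p\log(1/\delta)\sum_{k>2K_i}h_{(k)},\qquad\text{and, for }i=m,\qquad I_m\ge c_p\log(1/\delta)\sum_{a\in A}h_a.$$

With one stage and $\epsilon$ in this range, SEATS is therefore optimal on every instance up to its logarithm and its additive term. The logarithm loses only a constant factor once $1/\delta\ge n\log(e+h_{(1)})$.

The bounds also agree stage by stage when the slopes are comparable. Suppose SEATS is allowed a shortlist of size $4K_i<n$, and let $\rho=\max_g\beta_g/\min_g\beta_g$. At least $3K_i$ arms have gaps no larger than its shortlist gap. Its hardness in that stage is thus at most

$$\rho^2\sum_a\min\{h_a,h_{(3K_i)}\}\le3\rho^2\sum_{k>2K_i}h_{(k)}.$$

## 4 Diverse Hiring on a Fixed Budget with GAVEL

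A committee may have to set its budget before meeting any applicant. For this setting we present Greedy Allocation Validated on an Extracted List (GAVEL). Its first two phases follow the explore-first greedy procedures of Li, Fan and Hong [2023, 2024], who prove that a budget linear in $n$ suffices to select a bounded number of top arms. We add unequal batch sizes and a validation step, and analyze general objectives for all $K$ and $\delta$.

Let $\mathcal M$ be any family of cohorts of size at most $K$. Let $w$ be any objective on utilities in $[0,1]^n$ or $[0,\infty)^n$. We assume an oracle that, given $v$, returns a cohort of value at least $\alpha\max_{M\in\mathcal M}w(v,M)$, where $\alpha\in(0,1]$.

Positive radii $(r_a)$ are *$\epsilon$-admissible* if, for all $v,v'$ and all $M\in\mathcal M$,

$$\sum_{a\in M}\frac{|v(a)-v'(a)|}{r_a}\le1\quad\Longrightarrow\quad|w(v,M)-w(v',M)|\le\frac\epsilon4.$$

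On $[0,1]^n$, such radii exist whenever a cohort's value is a continuous function of its members' utilities.

**Algorithm 2 (GAVEL).** All pulls are made in stage 1. Estimates are clipped to the range of utilities.

1. Set $L=2\log(5/\delta)$. A *batch* of arm $a$ consists of $b_a=\lceil44^2\sigma^2K(K+L)/(s_1r_a^2)\rceil$ pulls. Let $B=\sum_ab_a$, and take one batch of every arm.
2. For $t=1,\dots,\lceil B/K\rceil$, estimate each arm by the mean of its completed batches, obtain $M_t$ from the oracle, and pull each member of $M_t$ once.
3. Draw $\lceil2L\rceil$ rounds independently and uniformly, and list their cohorts.
4. Take a fresh batch of every arm. Return the listed cohort with the largest value under the fresh estimates alone.

**Theorem 3.** *Given $\epsilon$-admissible radii, GAVEL returns a cohort of value at least $\alpha\max_{M\in\mathcal M}w(M)-\epsilon$ with probability at least $1-\delta$. Its cost is always at most*

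$$4j_1B=O\Big(j_1n+\frac{j_1}{s_1}\,\sigma^2K\big(K+\log(1/\delta)\big)\sum_ar_a^{-2}\Big).$$

The bound contains no $\log n$ or $\log|\mathcal M|$. For the objectives $w_p$ and cohorts of size $K$, it is optimal. Put $\theta=p/(2-p)$ and $q'=\min\{q,\lceil K/2\rceil\}$, and define

$$\nu=\Big(\sum_{g\le q'}n_g^\theta\Big)^{1/\theta}+(q')^{2/p-2}\sum_{g>q'}n_g,\qquad T^*=\frac{j_1}{s_1}\cdot\frac{\sigma^2\,\nu\,K\,(K+\log(1/\delta))}{\epsilon^{2/p}}.$$

**Theorem 4.** *For $w_p$ and every partition, GAVEL with suitable radii is $(\epsilon,\delta)$-PAC on a budget of $O_p(j_1n+T^*)$.*

*Conversely, suppose that $qn_q\ge32K_1$, $\delta\le1/8$ and $\epsilon\le p/8$. Then every $(\epsilon,\delta)$-PAC policy has expected cost $\Omega_p(T^*)$ in stage 1 alone, on some Gaussian instance with utilities in $[0,1]$.*

At $p=1$ we have $\nu=n$, which recovers the rate of Zhou et al. [2014]. At $p=1/2$ we obtain the formula in §1. For a policymaker, Theorem 1 shows that later stages can save a great deal on favorable pools. Theorem 4 shows that they cannot improve the worst-case rate when the first cut is deep.

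## 5 Worked Examples

**The linear bound fails for diversity.** Take $w_{\rm div}$ and any instance covered by Theorem 2. Replace $u$ by $tu$ and $\epsilon$ by $\sqrt t\,\epsilon$, and let $t\to0$. Gaps scale as $t^{1/2}$ and slopes as $t^{-1/2}$. Every PAC policy therefore costs $\Omega(t^{-2})$, whereas (1) is $O(t^{-1}\log(1/t))$.

When every $V_g$ is large, the slopes reduce the hardness instead. This is consistent with the low costs that Schumann et al. observed in simulation.

**Long shortlists are cheap.** Take $w_{\rm top}$, utilities $1/n,2/n,\dots,1$, and $\epsilon\le K_1/n$. Then $H_1\ge n^2$. With $d=K_1-K+1$, we have $\Lambda_1=d/n$, so

$$\sum_ah_{a,1}\le2\sigma^2n^2\sum_{t\ge1}\max\{t,d\}^{-2}\le4\sigma^2n^2/d.$$

The first-stage hardness falls by a factor of order $K_1-K+1$.

## 6 Conclusions & Discussion of Future Research

We extended the PAC theorem for tiered interviewing to diversity objectives, sharpened its dependence on the shortlists, and found the minimax cost of diverse hiring. The main remaining problem is to determine the instance-optimal cost for every tolerance and every shortlist schedule.

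**Discussion.** Our results assume unbiased scores and an objective fixed in advance. They measure the cost of optimizing that objective, and do not address whether it is a fair one.

## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $j_i,\ s_i,\ K_i$ | Cost, information and shortlist size in stage $i$ |
| $x_{g,k},\ U_{g,k},\ \mu_{g,k}$ | Ranked utility, prefix sum and seat value |
| $\lambda,\ \lambda'$ | Smallest winning and largest losing seat values |
| $\Delta_a,\ \Lambda_i,\ \beta_g$ | Arm gap, shortlist gap and group slope |
| $Y_g,\ D_g$ | Accepted and undecided arms |
| $k_g^*,\ k_g^-,\ k_g^+$ | Optimal quota and the current bounds on it |
| $\eta_g,\ W_g$ | Uncertainty in utilities and in seat values |

## B Proofs

### B.1 SEATS

We drop the subscript $g$ when the group is clear. For $x>0$, $S\ge0$, $c\ge1$ and $0\le d\le x$, condition (2) gives

$$\phi'(x)\le c\,\phi'(cx),\qquad f(cS,cx)\ge c^pf(S,x),\tag{3}$$

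$$d\,\phi'(x)\le\phi(x)-\phi(x-d)\le d\,\phi'(x)/p.\tag{4}$$

The second inequality in (3) follows by integrating (2). For the upper bound in (4), concavity gives $\phi(x)-\phi(x-d)\le d\phi(x)/x$, and $\phi(x)\le\phi'(x)\int_0^x(x/t)^{1-p}dt=x\phi'(x)/p$.

The estimates $\hat\mu_k$ are nonincreasing in $k$. Hence the rules always preserve $|Y|\le k^-\le k^+\le|Y|+|D|$ and $\sum_gk_g^-\le K\le\sum_gk_g^+$, and the algorithm is well defined. It terminates because $W_g\le7\phi_g(\eta_g)/p$, which tends to $0$ as the level grows.

**Lemma 1.** *With probability at least $1-\delta$, the estimates in use always satisfy $|\hat u(a)-u(a)|\le\eta_g$ for $a\in D_g$, and $|\hat y_g-u(Y_g)|\le|Y_g|\eta_g$.*

*Proof.* Fix a stage $i$ and a level $\ell$, and condition on the earlier stages. An individual estimate fails with probability at most

$$2e^{-2^\ell s_i\eta^2/(2\sigma^2)}=\frac{\delta}{4K_{i-1}^3(\ell+1)^2}.$$

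Now fix a group $g$ and a pool size $k$, and let $t=\lceil2^\ell/k\rceil$. Consider the first $t$ stage-$i$ pool pulls of each of the first $k$ arms accepted from $g$. Whether a pull belongs to this collection is known before it is made. By the martingale Hoeffding inequality, the sum of their centered scores exceeds $kt\eta$ in absolute value with probability at most $2e^{-kts_i\eta^2/(2\sigma^2)}$. Since $kt\ge2^\ell$, the previous bound applies again.

There are at most $K_{i-1}$ arms and $K_{i-1}$ pairs $(g,k)$. Summing over these and over $\ell$ gives at most $\delta/K_{i-1}^2$. The $K_{i-1}$ are distinct integers exceeding $1$, so the total is below $\delta$. Taking positive parts and applying Accept both preserve the stated bounds. ∎

We assume this event for the rest of B.1.

**Lemma 2.** *Throughout the run, $k^-\le k^*\le k^+$, every accepted arm has rank at most $k^-$, and no arm of rank at most $k^+$ is rejected. Moreover:*

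*(a) In a live group, if $k\ge\kappa$, $U_k>0$ and $d\ge0$, then*

$$\frac dp\,\phi'(U_k)\le\frac W7\Big(\frac d\eta+\frac{3kd}{U_k}\Big).$$

*The right side is at most $W$ when $d\le\min\{x_k,4\eta\}$.*

*(b) Every open seat satisfies $\mu-W\le\hat\mu\le\mu$.*

*(c) In a settled state, every open seat satisfies $\lambda-2W\le\mu\le\lambda'+2W$.*

*(d) In a settled state, if $a\in D$, then $k^+\ge1$, $k^-<n_g$, and $x_{k^+}-4\eta\le u(a)\le x_{k^-+1}+4\eta$.*

*Proof.* The invariant in the first sentence holds initially. Suppose it holds at some moment. For $k^-\le k\le k^+$, the top $k$ arms of the group are then $Y$ together with the top $k-|Y|$ arms of $D$. Order statistics are 1-Lipschitz in the maximum norm. Thus $|\hat U_k-U_k|\le k\eta$ in this range, and $|\hat x_k-x_k|\le\eta$ for open seats.

For (a), note that $\hat U_\kappa+2\kappa\eta\le U_k+3k\eta$. By (3),

$$\phi'(U_k)\le\Big(1+\frac{3k\eta}{U_k}\Big)\phi'(U_k+3k\eta)\le\Big(1+\frac{3k\eta}{U_k}\Big)\frac{pW}{7\eta}.$$

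The last claim in (a) follows from $U_k\ge kx_k$.

For (b), put $x=x_k$ and $S=U_{k-1}\ge(k-1)x$. The two arguments defining $\hat\mu$ lie in $[S,S+2(k-1)\eta]$ and $[x-2\eta,x]$. Hence $0\le\hat\mu\le\mu$, which settles the case $x=0$. If $x>0$ and $\gamma=2\eta/x<1$, then concavity and (3) give

$$\hat\mu\ge f\big((1+\gamma)S,(1-\gamma)x\big)\ge\frac{1-\gamma}{1+\gamma}f\big((1+\gamma)S,(1+\gamma)x\big)\ge(1-2\gamma)\mu.$$

So for every $x>0$, by (4) and (a),

$$\mu-\hat\mu\le\min\{1,4\eta/x\}\,\mu\le\min\{x,4\eta\}\,\phi'(U_k)/p\le W.$$

Next we check that the rules preserve the invariant. Exactly $K'$ open seats are winning. If an open seat is losing, then it and all $K'$ open winners are counted in its Fill test, so it is not filled. If it is winning, only strictly more valuable seats are counted in its Close test. There are at most $K'-1$ of these, so it is not closed.

Similarly, exactly $k^--|Y|$ undecided arms have rank at most $k^-$. For an arm of larger rank, all of them and the arm itself are counted in the Accept test. For an arm of rank at most $k^+$, at most $k^+-|Y|-1$ arms are counted in the Reject test. This completes the induction.

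For (c), failure of Fill gives a losing open seat with estimate at least $\hat\mu-W$. Failure of Close gives a winning open seat with estimate at most $\hat\mu+W$. Now apply (b).

For (d), failure of Accept gives an undecided arm of rank greater than $k^-$ with estimate at least $\hat u(a)-2\eta$. Failure of Reject gives an undecided arm of rank at most $k^+$ with estimate at most $\hat u(a)+2\eta$. Now apply Lemma 1. ∎

**Lemma 3.** *Every $b\notin M^*$ has $\Delta_b\le\lambda$. If $b$ is undecided in a settled state, then also $\Delta_b\le3W$.*

*Proof.* Some group's last winning seat has value $\lambda$. Removing its occupant and adding $b$ loses at most $\lambda$.

Now let $b$ be undecided, with rank $r$, and put $k=\min\{r,k^+\}\ge\max\{\kappa,k^*\}$. By Lemma 2(d), the number $d=x_k-u(b)$ lies in $[0,\min\{x_k,4\eta\}]$. By (4) and Lemma 2(a), $\phi(U_k)-\phi(U_k-d)\le W$.

If $k=k^*$, swapping $b$ for the arm of rank $k^*$ therefore loses at most $W$. If $k>k^*$, seat $k$ is open, and $f(U_{k-1},u(b))\ge\mu_k-W\ge\lambda-3W$. In the exchange of the first paragraph, $b$ is added to a group total of at most $U_{k-1}$. By concavity, it gains at least $\lambda-3W$. ∎

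**Lemma 4.** *Suppose line 6 selects group $g$ in stage $i$, and let $\eta$ be its radius before the refresh. Then every $a\in D_g$ satisfies*

$$\max\{\Delta_a,\Lambda_i,\epsilon/K\}\le C_p\,\beta_g\,\eta.$$

*Proof.* Put $\omega=\min\{W,\bar\lambda\}$, $z=U_\kappa+\eta$ and $x=x_{k^-+1}$. Since $W=W_g$ and line 5 did not stop the run,

$$\frac{\epsilon}{2K}<W\le\frac7p\,\eta\,\phi'(z).\tag{5}$$

Suppose that $k^-<k^*$, so that seat $k^-+1$ is open. We have $U_{k^-+1}\le2U_\kappa$. By (3), (4), (5) and Lemma 2(c),

$$xW\le\frac{14\eta}p\,\mu_{k^-+1}\le\frac{14\eta}p(\bar\lambda+2W).$$

Since $\omega(\bar\lambda+2W)\le3W\bar\lambda$, this gives

$$x\,\omega\le42\,\eta\,\bar\lambda/p\qquad\text{whenever }k^-<k^*.\tag{6}$$

*Step 1: $\omega\le C_p\beta\eta$.* There are three cases.

- If $1\le\bar k\le k^-$, then $z\ge V$, and (5) suffices.
- If $k^-<\bar k$, then (4) gives $\bar\lambda\le\mu_{\bar k}\le x_{\bar k}\beta/p\le x\beta/p$. By (6), $\omega\le42\beta\eta/p^2$.
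- If $\bar k=0$, note that seat $1$ is winning or open, so $\lambda\le\mu_1+2W$. Also $\mu_1\le\phi(z)$ and $\eta\phi'(z)\le\phi(z)$. With (5), this gives $\phi(V)=\bar\lambda\le\mu_1+2W\le15\phi(z)/p$. By (3), $V\le(15/p)^{1/p}z$, and hence $\phi'(z)\le(15/p)^{1/p}\beta$. Now use (5).

*Step 2: tolerance, shortlist and arms outside $M^*$.* By (5), $\epsilon/K\le2\omega$. By Lemma 3, every undecided arm outside $M^*$, in any group, has gap at most $3\omega$. More than $K_i$ arms are unrejected, so there are at least $K_i-K+1$ such arms. Hence $\Lambda_i\le3\omega$.

*Step 3: arms inside $M^*$.* Let $a\in D\cap M^*$ and $U=U_{k^*}$. Replacing $a$ by a group's first unhired arm whose seat has value $\lambda'$ shows that

$$\Delta_a\le\phi(U)-\phi(U-u(a))-\lambda'.\tag{7}$$

By Step 2, we may assume $\Delta_a>\epsilon/K$. By concavity and (7), the seat of $a$ then has value above $\epsilon/K$. So $\bar k\ge1$, $U\ge V$ and $\phi'(U)\le\beta$. Lemma 2(d) gives $u(a)\le x+4\eta$. Again there are three cases.

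- If $k^-=k^*$, swapping $a$ for the arm of rank $k^*+1$ gives $\Delta_a\le4\beta\eta/p$.
- If $k^-<k^*$ and $W\ge\bar\lambda$, then (6) gives $x\le42\eta/p$. By (4) and (7), $\Delta_a\le u(a)\beta/p\le46\beta\eta/p^2$.
- If $k^-<k^*$ and $W<\bar\lambda$, then $\phi(U)-\phi(U-x)\le\mu_{k^-+1}\le\lambda'+2\omega$. When $u(a)\le x$, (7) gives $\Delta_a\le2\omega$. When $u(a)>x$, we have $U\ge u(a)+x$, so $U-x\ge U/2$. Then (3) and (4) give $\phi(U-x)-\phi(U-u(a))\le8\beta\eta/p$, and so $\Delta_a\le2\omega+8\beta\eta/p$.

Step 1 completes the proof. ∎

**Proof of Theorem 1.** If line 4 returns a cohort, it is $M^*$ by Lemma 2. Suppose instead that line 5 returns one. By Lemma 2(b), its quotas satisfy $\sum_g\phi_g(U_{g,k_g})\ge w(M^*)-KW$.

In a live group with quota $k\ge1$, the hired arms have total utility at least $\hat U_k-k\eta\ge U_k-2k\eta$. The shortfall is thus some $d\le\min\{U_k,2k\eta\}$. By (4) and Lemma 2(a), it costs at most $kW$. The other groups have no shortfall. The total loss is at most $2KW\le\epsilon$.

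To bound the cost, fix a stage $i$. Let $\ell_a$ be the last level at which $a$ is refreshed while undecided, or $0$ if there is none. Apart from one pull per accepted arm, a refresh at level $\ell\ge1$ accounts for at most $2^\ell$ pool pulls. The last positive level of a group equals $\ell_a$ for one of its arms. The stage therefore makes at most

$$2K_{i-1}+3\sum_{a:\,\ell_a\ge1}2^{\ell_a}$$

pulls. If $\ell_a\ge1$, then Lemma 4 at level $\ell_a-1$ gives

$$2^{\ell_a}\le C_p\,\frac{h_{a,i}}{s_i}\,(G+2\log\ell_a),\qquad G=\log(8K_{i-1}^3/\delta).$$

Since $s_i\ge1$ and $G+2\log\ell_a=O(G\,2^{\ell_a/2})$, we get $\ell_a=O_p(\log(e+h_{a,i})+\log G)$. Substituting this back yields

$$2^{\ell_a}=O_p\Big(\frac{h_{a,i}}{s_i}\big(G+\log\log(e+h_{a,i})\big)\Big).$$

Multiply by $j_i$ and sum over arms and stages. ∎

### B.2 The instance lower bound

We use the standard change of measure [Kaufmann et al., 2016]. Let $T(a)$ be the information bought on arm $a$ up to a stopping time. By the chain rule, the divergence between the transcripts under Gaussian instances $u$ and $v$ is

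$$\sum_a\mathbb E_u[T(a)]\,\frac{(u(a)-v(a))^2}{2\sigma^2}.\tag{8}$$

Suppose an event has probability at least $3/8$ under a first law and at most $\delta\le1/8$ under a second. By data processing, their divergence is at least

$$\tfrac38\log(1/\delta)-\log2\ge\tfrac1{24}\log(1/\delta).\tag{9}$$

**Proof of Theorem 2.** The condition on $\epsilon$ makes $M^*$ the only $\epsilon$-optimal cohort. It also gives $\bar\lambda=\lambda$ and $\bar k_g=k_g^*$. For each arm $a\in P_g$, we construct an alternative instance that changes only $u(a)$, by at most $C_p\Delta_a/\beta_g$.

If $a\in M^*$, lower its utility by $d=\min\{u(a),2\Delta_a/\beta\}$. When $d=2\Delta_a/\beta$, the value of $M^*$ falls by at least $2\Delta_a$, by (4), while cohorts without $a$ are unchanged. When $d=u(a)$, a suitable replacement for $a$ gains at least $\lambda'$. In either case $M^*$ is no longer $\epsilon$-optimal.

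If $a\notin M^*$, take a best cohort containing $a$ whose other members are the top remaining arms of their groups. We may assume it has at most $k_g^*$ other members of $P_g$. Otherwise some other group is below its optimal quota, and moving a seat there loses at most $\lambda'$ and gains at least $\lambda$.

This cohort's total in group $g$ is at most $U_{k^*}+u(a)\le2V$. When $k^*=0$, this uses $\phi(u(a))\le\lambda$. Also $\Delta_a\le\lambda\le\phi(V)\le V\beta/p$. Raise $u(a)$ by $d=C\Delta_a/\beta\le CV/p$. By (2), the cohort gains at least

$$d\,\phi'(2V+d)\ge C(2+C/p)^{p-1}\Delta_a\ge2\Delta_a$$

for a large enough $C=C(p)$. Every $\epsilon$-optimal cohort of the alternative then contains $a$.

Stop the policy at the end of stage $i$, or just before its information would exceed $I_i$ if that comes first. Then $\sum_aT(a)\le I_i$.

At least $n-2K_i$ arms have $\Pr_u[a\in A_i]\le1/2$, and none of them is in $M^*$. For each such arm, consider the event that stage $i$ is completed and $a\notin A_i$. It has probability at least $3/8$ under $u$, and at most $\delta$ under the alternative for $a$. By (8) and (9), $\mathbb E_uT(a)\ge c_ph_a\log(1/\delta)$. Summing gives the first bound.

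For $i=m$, use the event that the policy finishes and hires $M^*$. It has probability at least $3/4$ under $u$, and at most $\delta$ under every alternative. So the same inequality holds for all arms. ∎

### B.3 GAVEL

**Proof of Theorem 3.** The algorithm makes at most $3B+K\le4B$ pulls. Let $M^*$ be optimal in $\mathcal M$.

Draw an infinite sequence of scores for each arm in advance. Let $Z_a(k)$ be $\sqrt{s_1b_a}/\sigma$ times the absolute error of the estimate after $k$ batches. Put $J=\sqrt{K(K+L)}$. By admissibility, the value of a cohort $M$ is estimated within $\epsilon/4$ whenever the current errors satisfy $\sum_{a\in M}Z_a\le44J$.

Let $Q_a=\sup_{k\ge1}k\,(Z_a(k)^2-4)^+$. These variables are independent, and for $t\ge0$,

$$\Pr[Q_a>t]\le\sum_{k\ge1}2e^{-2k-t/2}\le e^{-t/2}.$$

Thus $\mathbb Ee^{\tau Q_a}\le(1-2\tau)^{-1}\le e^{4\tau}$ for $0\le\tau\le1/4$. For fixed weights $c_a\in[0,c]$, the Chernoff bound gives

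$$\Pr\Big[\sum_ac_aQ_a>4\sum_ac_a+4cL\Big]\le e^{-L}.\tag{10}$$

The definition of $Q_a$ also gives

$$Z_a(k)\le2+\sqrt{Q_a/k},\qquad\sum_{k\ge1}(Z_a(k)-3)^+\le\sum_{k\le Q_a}\sqrt{Q_a/k}\le2Q_a.\tag{11}$$

Call $a$ *heavy* if $b_a>B/L$, and *light* otherwise. There are at most $L$ heavy arms. By (10), except with probability $3e^{-L}$,

$$\sum_{a\in M^*}Q_a\le4(K+L),\qquad\sum_{a\text{ heavy}}Q_a\le8L,\qquad\sum_{a\text{ light}}b_aQ_a\le8B.$$

By (11) and Cauchy–Schwarz, the first inequality gives $\sum_{a\in M^*}Z_a\le2K+2J\le4J$ in every round. So $M^*$ is always estimated within $\epsilon/4$.

For the chosen cohorts, write $\sum_{a\in M_t}Z_a\le3K+\sum_{a\in M_t}(Z_a-3)^+$. In each round, heavy arms contribute at most $\sqrt{8KL}\le3J$ to the last sum. An arm belongs to $M_t$ in at most $b_a$ rounds while it has exactly $k$ completed batches. By (11), light arms therefore contribute at most $\sum_{a\text{ light}}2b_aQ_a\le16B$ over all rounds.

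There are at least $B/K$ rounds, so the average of $\sum_{a\in M_t}Z_a$ is at most $3K+3J+16K\le22J$. In at least half of the rounds, this sum is at most $44J$. In each such round,

$$w(u,M_t)\ge w(\hat u,M_t)-\epsilon/4\ge\alpha\,w(\hat u,M^*)-\epsilon/4\ge\alpha\,w(u,M^*)-\epsilon/2.$$

The list misses all such rounds with probability at most $2^{-2L}\le e^{-L}$.

The final batches are independent of the list. By the argument used for $M^*$, each listed cohort is evaluated within $\epsilon/4$, except with probability $e^{-L}$. The final choice then loses at most another $\epsilon/2$. The total failure probability is at most $(2L+5)e^{-L}\le5e^{-L/2}=\delta$. ∎

### B.4 The minimax cost

**Proof of Theorem 4, upper bound.** Sorting the seat values gives an exact oracle. Let $\pi_g=n_g^\theta/\sum_{h\le q'}n_h^\theta$ for $g\le q'$, and $\pi_g=1/q'$ for $g>q'$. The groups met by any one cohort have total weight at most $3$.

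For $a\in P_g$, set $r_a=(\epsilon/12)^{1/p}\pi_g^{1/p-1}$. Given $v$, $v'$ and $M$, let $t_g=\sum_{a\in M\cap P_g}|v(a)-v'(a)|/r_a$. If $\sum_gt_g\le1$, then $|x^p-y^p|\le|x-y|^p$ and Hölder's inequality give

$$|w_p(v,M)-w_p(v',M)|\le\frac\epsilon{12}\sum_g\pi_g^{1-p}t_g^p\le\frac\epsilon4.$$

So the radii are admissible. Since $1/\theta=2/p-1$, we have $\sum_ar_a^{-2}=(12/\epsilon)^{2/p}\nu$. Apply Theorem 3. ∎

**Proof of Theorem 4, lower bound.** We use a weighted form of the planted-arm argument of Auer et al. [2002]. Suppose the expected stage-1 information is at most $I$ on every instance in $[0,1]^n$. Let $T(a)$ be the stage-1 information on arm $a$.

*Blocks.* Deal the sorted groups cyclically into $q'$ blocks, of sizes $N_1,\dots,N_{q'}$. Each block satisfies

$$N_h\ge n_h,\qquad N_h\ge\frac1{q'}\sum_{g>q'}n_g,\qquad N_h\ge\lfloor q/q'\rfloor\,n_q\ge\frac{16K_1}{q'}.$$

The first two inequalities show that $\nu'=(\sum_hN_h^\theta)^{1/\theta}\ge\nu/2$. Now put $\pi_h=(N_h/\nu')^\theta$. Then $\sum_h\pi_h=1$ and $N_h=\nu'\pi_h^{2/p-1}$. The third inequality gives $\pi_h/N_h\le1/(q'\min_lN_l)\le1/(16K_1)$.

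*Cells.* Let $k_h=\lceil K\pi_h/2\rceil$. Then $k_h\le N_h$. Also $\sum_hk_h<K/2+q'$, so $\sum_hk_h\le K$. In block $h$, choose $k_h$ disjoint cells, each of size $d_h=\lfloor N_h/k_h\rfloor\ge N_h/(2k_h)$.

Put $\zeta=8\epsilon/p\le1$. A cell of block $h$ has weight $\omega_h=\pi_h/k_h$, so the cell weights sum to $1$. It may contain one *star*, an arm of utility $y_h=(\zeta\pi_h)^{1/p}/k_h\le1$. All other arms have utility $0$. The definitions give

$$\frac{\omega_h}{d_h}\le\frac1{8K_1},\qquad\frac{\omega_hy_h^2}{d_h}\le\frac{8\zeta^{2/p}}{K^2\nu'},\qquad\frac{y_h^2}{d_h}\le\frac{4\zeta^{2/p}}{K\nu'}.\tag{12}$$

Let $F$ be the total weight of the cells that have a star outside $A_1$. All the stars fit in one cohort, and a group in block $h$ has at most $k_h$ of them. By concavity, each missed star loses at least $p\,k_h^{p-1}y_h^p=8\epsilon\,\omega_h$. The total loss is at least $8\epsilon F$. Hence $\Pr[F>1/8]\le\delta$ for every placement of the stars.

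*The term $K^2$.* Independently for each cell, leave it empty with probability $1/2$, and otherwise place a star uniformly in it. Then $\mathbb EF\le1/8+\delta\le1/4$.

For an arm $a$ in a cell $c$ of block $h$, let $\Pr_a$ condition on $a$ being the star. Let $\Pr_c$ condition on $c$ being empty. Apply (8) conditionally on the other cells, and then Pinsker's inequality:

$$\Pr_a[a\in A_1]\le\Pr_c[a\in A_1]+\frac{y_h}{2\sigma}\sqrt{\mathbb E_cT(a)}\le2\Pr[a\in A_1]+\frac{y_h}{2\sigma}\sqrt{2\,\mathbb ET(a)}.$$

Average over the arms of all cells with weights $\omega_h/d_h$, which sum to $1$. The left side becomes $1-2\,\mathbb EF\ge1/2$. By Jensen's inequality and (12), the right side is at most

$$\frac14+\frac{2\zeta^{1/p}}{\sigma K}\sqrt{\frac I{\nu'}}.$$

Therefore $I\ge\sigma^2K^2\nu'/(64\zeta^{2/p})$.

*The term $K\log(1/\delta)$.* Now place an independent uniform star in every cell. Compare two joint laws of the placement and the stage-1 transcript. Under the first, the policy runs on $u=0$. Under the second, it runs on the planted instance.

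Under the first law, $A_1$ is independent of the placement, so (12) gives $\mathbb E[1-F]\le1/8$. By Markov's inequality, $\Pr[F>1/8]\ge6/7$. Under the second law, this probability is at most $\delta$. By (8) and (12), the divergence between the two laws is at most $2\zeta^{2/p}I/(\sigma^2K\nu')$. Hence (9) gives

$$I\ge\frac{\sigma^2K\nu'\log(1/\delta)}{48\,\zeta^{2/p}}.$$

Each unit of stage-1 information costs $j_1/s_1$. The two bounds on $I$ together give expected cost $\Omega_p(T^*)$. ∎

## C Limitations

For one stage and a linear objective, we do not improve on the specialized results cited in §2. Our gains concern nonlinear objectives and multiple stages.

Theorem 2 treats small $\epsilon$, and its stage-by-stage comparison allows longer shortlists and loses the factor $\rho^2$. The lower bound in Theorem 4 needs $qn_q\ge32K_1$. Condition (2) excludes objectives that saturate, such as $\phi(x)=\min\{x,1\}$, although Theorem 3 covers them. We have not optimized the constants or run experiments.
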